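# MARGINALIZATION AND COLLAPSIBILITY IN HIERARCHICAL EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

Frydenberg's criterion for collapsibility of conditional Gaussian graphical models is extended to hierarchical exponential families whose variables may also be counts, angles or other non-Gaussian quantities. The statistics are taken to be continuous, with exponential moments for each single variable. We assume that the canonical parameter domain has an interior point, and that every variable is either Gaussian or has a nonnormal statistic at its lowest level of interaction. The closed linear span of the marginal log densities is determined for every set of variables. This gives a finite necessary and sufficient condition for collapsibility, which is also equivalent to five further properties of the model. The margins that lie in some finite-dimensional exponential family are characterized as well.

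*Key words and phrases.* Collapsibility, Markov random field, hierarchical model, cut, cumulants, maximum likelihood estimate.

## 0. Introduction

Undirected graphs are used to build models for data of many kinds. The conditional Gaussian (CG) models of Lauritzen and Wermuth (1989) combine categorical and normal variables. The auto-models of Besag (1974) and their descendants allow each variable its own exponential family [see, e.g., Yang et al. (2014), Lee and Hastie (2015), Tansey et al. (2015) and Inouye, Ravikumar and Dhillon (2016)]. Any such model is called *collapsible* onto a set $A$ of variables if integrating out the other variables gives the same class of distributions as deleting the terms that involve them.

Asmussen and Edwards (1983) characterized collapsibility for hierarchical log-linear models. Frydenberg (1990, Theorem 5.4) did so for graphical CG models: each connected component outside $A$ must have a complete boundary, and either the component must be continuous or its boundary discrete. He also connected this condition with cuts, chain models and maximum likelihood estimation. Edwards (1990) studied marginalization in hierarchical CG models. Later work concerns regression models [Didelez and Edwards (2004), Liu and Guo (2013), Xie, Guo and He (2025)], directed graphs [Xie and Geng (2009)] and smallest collapsible sets [Madigan and Mosurski (1990), Wang, Guo and He (2011), Heng et al. (2025)]. As far as we know, the existing structural criteria for undirected parametric models all stay within the CG family.

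For general exponential families, cuts have been characterized analytically, through Laplace transforms, variance functions and linear regressions [Barndorff-Nielsen (1978), Bar-Lev et al. (1994), Barndorff-Nielsen and Koudou (1995), Bar-Lev and Pommeret (2003)]. These results do not say which interaction structures have cuts. We answer that question for hierarchical families that satisfy two assumptions, stated as (H1) and (H2) in Section 1. The first says that a variable is either Gaussian or has a nonnormal statistic at its lowest level, and the second that the parameter domain has an interior point. Under these assumptions:

1. Integrating out a set of variables creates an explicit list of interactions, and the model is collapsible exactly when it already contains them (Theorems 3.4 and 5.1). Frydenberg's criterion is a special case.
2. If the model is not collapsible, almost every one of its distributions has its margin outside the submodel, and the fitted margin is not a function of the marginal data (Theorem 5.1).
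3. The marginal model lies in a finite-dimensional exponential family exactly when, given a suitable finite-valued function of the retained variables, these interact with the others only through normal statistics (Theorem 4.3). This result does not need (H1).

Frydenberg proved necessity by means of conditional independence and the identifiability of normal mixtures. The first tool detects only missing edges, and the second is tied to the CG family. We use joint cumulants of all orders instead. The main difficulty is to show that the cumulants suggested by the graph do not vanish through cancellation.

Section 1 defines the models, and Section 2 proves the nonvanishing of cumulants. In Section 3 this is used to find the span of the marginal log densities, and in Section 4 we ask when that span has finite dimension. The last section contains the main theorem, followed by its consequences for graphical, pairwise and regression models.

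## 1. Preliminaries and notation

Let $V$ be a finite set of vertices. For $\alpha\in V$, let $\mathscr X_\alpha$ be a Borel subset of a Euclidean space, carrying a probability measure $\mu_\alpha$ that is positive on every nonempty relatively open set. Products over $A\subset V$ are written $\mathscr X_A$ and $\mu_A$, and the subscript $V$ is omitted. Densities are taken with respect to these measures. Note that continuous functions which agree almost everywhere agree everywhere. Constants are counted as normally distributed. For linear spaces $S,T$ of functions, $ST$ is the span of the products and $\operatorname{alg}S$ is the algebra generated by $S$.

Each vertex has a sequence of finite-dimensional spaces of continuous functions on $\mathscr X_\alpha$,
$$\mathbb R=W_\alpha(0)\subsetneq W_\alpha(1)\subsetneq\dots\subsetneq W_\alpha(m_\alpha),\qquad m_\alpha\ge1,$$
whose members have moment generating functions finite near zero under $\mu_\alpha$. The *level* $\ell_\alpha(T)$ of a space $T$ of functions on $\mathscr X_\alpha$ is the least $k$ with $T\subset W_\alpha(k)$, or $\infty$ if there is none. We call $\alpha$ *Gaussian* if $\mu_\alpha$ is the standard normal distribution on $\mathscr X_\alpha=\mathbb R^p$, $m_\alpha\le2$, and $W_\alpha(k)$ consists of the polynomials of degree at most $k$. Our first assumption is:

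**(H1)** If $\alpha$ is not Gaussian, some function in $W_\alpha(1)$ is not normally distributed under $\mu_\alpha$.

When $m_\alpha=1$ this is essentially no restriction. If all functions in $W_\alpha(1)$ are normal, they are jointly normal, and passing to the standardized sufficient statistic makes the vertex Gaussian. We fix $t_\alpha\in W_\alpha(1)$, taking the first coordinate if $\alpha$ is Gaussian and a nonnormal function otherwise.

An *index* is an integer vector $d=(d_\alpha)_{\alpha\in V}$ with $0\le d_\alpha\le m_\alpha$. We write $|d|=\sum d_\alpha$, $e_\alpha$ for the unit vectors, and $d_A$ for $d$ with the entries outside $A$ replaced by zero. A *hierarchy* is a set $D$ of indices that contains every $m_\alpha e_\alpha$ and is closed under decreasing entries. Put
$$W(d)=\prod_\alpha W_\alpha(d_\alpha),\qquad L=\sum_{d\in D}W(d),\qquad \kappa(f)=\log\int e^f\,d\mu,$$
and $\Theta=\{f\in L:\kappa(f)<\infty\}$. The *hierarchical exponential family* $\mathscr M(D)$ consists of the distributions $P_f$ with densities $e^{f-\kappa(f)}$, $f\in\Theta$. Our second assumption is:

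**(H2)** The interior $\Theta^\circ$ of $\Theta$ in $L$ is nonempty.

We do not require that $\Theta$ be open or that $0\in\Theta^\circ$; both fail for Poisson auto-models. If $L$ contains a function $w\ge 0$ such that each $|f|$, $f\in L$, is bounded by a multiple of $w$, then $-w\in\Theta^\circ$ and (H2) holds. Assumptions (H1) and (H2) are in force unless otherwise stated.

The set $\Theta$ is convex and $\kappa$ is analytic on $\Theta^\circ$. If $\partial_s$ denotes differentiation in the direction $s\in L$, then $\partial_{s_1}\cdots\partial_{s_n}\kappa(f)$ is the joint cumulant of $s_1,\dots,s_n$ under $P_f$ [Barndorff-Nielsen (1978)].

The *interaction graph* of $D$ joins $\alpha\ne\beta$ when $e_\alpha+e_\beta\in D$. Connectedness, completeness and the boundary $\operatorname{bd}(C)$, the set of vertices outside $C$ with a neighbour in $C$, refer to this graph. Every $d\in D$ has complete support.

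**EXAMPLE 1.1.** Suppose that $V$ is partitioned into three classes.

- A vertex in $\Delta$ has a finite state space and $m_\alpha=1$, and $W_\alpha(1)$ contains all functions.
- A vertex in $\Gamma$ is Gaussian with $m_\alpha=2$.
- A vertex in $\Lambda$ has $m_\alpha=1$, and $W_\alpha(1)$ contains a nonnormal function and is not closed under multiplication. Poisson, exponential, gamma and von Mises variables with their usual statistics are of this kind.

A graph $G$ on $V$ is the interaction graph of two natural hierarchies. The *graphical* hierarchy $D^g(G)$ consists of all $d$ with complete support and $|d_\Gamma|\le2$. The *pairwise* hierarchy $D^p(G)$ consists of the $ke_\alpha$, $0\le k\le m_\alpha$, and the $e_\alpha+e_\beta$ with $\alpha,\beta$ adjacent. If $\Lambda=\varnothing$ and the Gaussian variables are scalar, $\mathscr M(D^g(G))$ is the graphical interaction model of Lauritzen and Wermuth (1989) treated by Frydenberg, and $\mathscr M(D^p(G))$ is the model of Lee and Hastie (2015).

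If the statistics of the vertices in $\Lambda$ are bounded, $w=1+\|x_\Gamma\|^2$ gives (H2) for both hierarchies. If they are Poisson or exponential variables with no neighbours in $\Gamma$, we obtain (H2) for $D^p(G)$ by adding to $w$ the $x_\lambda$ and the products $x_\lambda x_{\lambda'}$ along edges within $\Lambda$.

**EXAMPLE 1.2.** Let $G$ be a triangle on $\alpha,\gamma,\delta$, with a fourth vertex $\omega$ joined to $\delta$. Let $\gamma\in\Gamma$ be scalar, $\delta\in\Delta$, and let $\omega\in\Lambda$ be a von Mises angle. Let $\mu_\alpha$ be Poisson with
$$W_\alpha(1)=\operatorname{span}\{1,\sqrt{x_\alpha}\},\qquad W_\alpha(2)=\operatorname{span}\{1,\sqrt{x_\alpha},x_\alpha\},$$
as in Inouye, Ravikumar and Dhillon (2016). Take the pairwise hierarchy of $G$. Then (H1) holds, and $w=1+x_\alpha+x_\gamma^2$ gives (H2).

**LEMMA 1.3.** *For each $\alpha$ let $T_\alpha$ be a space of functions on $\mathscr X_\alpha$ containing the constants. Then $\prod T_\alpha\subset L$ if and only if $(\ell_\alpha(T_\alpha))_{\alpha\in V}\in D$.*

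PROOF. Sufficiency is clear. If the product lies in $L$, so does each $T_\alpha$, and fixing the other coordinates shows that its level is finite. Choose bases of the spaces $W_\alpha(m_\alpha)$ adapted to the levels. The products of basis functions are linearly independent, and $L$ is spanned by those whose vector of levels is in $D$. Take nonzero $g_\alpha\in T_\alpha$ of the highest level. The expansion of $\prod g_\alpha$ contains a basis product with levels $\ell_\alpha(T_\alpha)$, so this vector is in $D$. □

From now on $A\subset V$ is fixed and $B=V\setminus A$. The functions in $L$ that depend only on $x_A$ form the space $L_A$ belonging to the hierarchy $D_A=\{d_A:d\in D\}$. We define $L_B$, $\kappa_B$, $\Theta_B$ and its interior $\Theta_B^\circ$ in $L_B$ correspondingly. The class of $A$-margins of $\mathscr M(D)$ is denoted by $\mathscr M(D)_A$. It contains $\mathscr M(D_A)$, since $L_A\subset L$, and $\mathscr M(D)$ is *collapsible onto* $A$ if the two classes are equal.

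For $x\in\mathscr X_A$ write $f_x=f(x,\cdot)$. Clearly:

**(S)** $f_x\in L_B$ for all $f\in L$ and $x\in\mathscr X_A$.

Put $F_f(x)=\kappa_B(f_x)$, which may be $+\infty$. For $f\in\Theta$, the $A$-margin of $P_f$ has density $\exp\{F_f-\kappa(f)\}$.

**LEMMA 1.4.** *If $f\in\Theta^\circ$, then $f_x\in\Theta_B^\circ$ for every $x\in\mathscr X_A$. In particular $\Theta_B^\circ\neq\varnothing$, and $F_f$ is finite and continuous.*

PROOF. Choose a basis $b_1,\dots,b_r$ of $L_B$ so small that all $f\pm b_j$ lie in $\Theta$. The convex hull $N$ of the $\pm b_j$ is a neighbourhood of zero in $L_B$. By Fubini's theorem and convexity, $f_{x'}+N\subset\Theta_B$ for almost every $x'$, hence for a dense set of $x'$. The map $x\mapsto f_x$ is continuous, so for any $x$ there is such an $x'$ with $f_x-f_{x'}$ interior to $N$. □

## 2. The cumulants of $\mathscr M(D)$

Frydenberg (1990, Lemma 2.2) showed that in a CG model dependence can be transmitted along any path. We need a statement of this kind for dependence of every order.

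**DEFINITION 2.1.** A nonempty list $s_1,\dots,s_n$ of elements of $L_B$, with repetitions allowed, is *linked* if $\partial_{s_1}\cdots\partial_{s_n}\kappa_B$ is not identically zero on $\Theta_B^\circ$.

Although $\mu_B$ may be on the boundary of the model, linkage can be verified by calculations under $\mu_B$.

**LEMMA 2.2.** *A list is linked if it can be extended, by elements of $L_B$, to a list with nonzero joint cumulant under $\mu_B$.*

PROOF. If the list is not linked, further differentiation shows that every extension has joint cumulant zero under all $P_b$, $b\in\Theta_B^\circ$. Fix such a $b$. Since $0\in\Theta_B$, we have $\varepsilon b\in\Theta_B^\circ$ for $0<\varepsilon\le1$. A product $g$ of elements of $L_B$ is integrable under both $\mu_B$ and $P_b$, and $|g|e^{\varepsilon b}\le|g|(1+e^b)$. Hence the moments, and so the cumulants, under $P_{\varepsilon b}$ tend to those under $\mu_B$ as $\varepsilon\to0$. □

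We use two classical results. The first is the theorem of Marcinkiewicz (1939): a random variable whose moment generating function is finite near zero, and which has only finitely many nonzero cumulants, is normal. Thus the cumulant generating series $k_\beta$ of $t_\beta$ is not a polynomial unless $\beta$ is Gaussian.

The second is the Gaussian case of the formula of Leonov and Shiryaev (1959). The joint cumulant of a list of monomials in independent standard normal variables equals the number of ways of dividing all their factors into pairs of equal variables so that the pairs connect the whole list.

Outside the Gaussian case the corresponding expansion has terms of both signs. The next lemma excludes cancellation. For a tree $\mathcal T$ in the interaction graph, with vertices in $B$, consider the formal power series
$$K_{\mathcal T}(\theta,J)=\log E_\mu\exp S_{\mathcal T},\qquad S_{\mathcal T}=\sum_{\beta}\theta_\beta t_\beta+\sum_{\{\beta,\beta'\}}J_{\beta\beta'}t_\beta t_{\beta'},$$
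where the sums run over the vertices and the edges of $\mathcal T$. Its coefficients are positive multiples of joint cumulants under $\mu_B$ of the functions $t_\beta$ and $t_\beta t_{\beta'}$, all of which lie in $L_B$.

**LEMMA 2.3.** *If $\mathcal T$ has a vertex $\rho$ that is not Gaussian, then no partial derivative of $K_{\mathcal T}$ in the variables $\theta$, of any order, is the zero series.*

PROOF. We use induction on the number of vertices. If $\rho$ is the only one, then $K_{\mathcal T}=k_\rho$, which is not a polynomial.

Otherwise take a leaf $\beta\ne\rho$ with neighbour $\pi$. Put $J=J_{\beta\pi}$ and $\mathcal T'=\mathcal T-\beta$. Integration over $x_\beta$ gives
$$K_{\mathcal T}=\log E_\mu\exp\{S_{\mathcal T'}+k_\beta(\theta_\beta+Jt_\pi)\}.$$
Write the derivative in question as $(\partial/\partial\theta_\beta)^r\partial'$, where $\partial'$ involves only the vertices of $\mathcal T'$.

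Suppose that $\beta$ is not Gaussian. The coefficient of $J^1$ in $K_{\mathcal T}$ is $k_\beta'(\theta_\beta)\,\partial K_{\mathcal T'}/\partial\theta_\pi$. The derivative turns this into
$$k_\beta^{(r+1)}(\theta_\beta)\cdot\partial'\frac{\partial K_{\mathcal T'}}{\partial\theta_\pi}.$$
The first factor is nonzero by Marcinkiewicz's theorem and the second by induction.

Suppose that $\beta$ is Gaussian. Then
$$k_\beta(\theta_\beta+Jt_\pi)=\tfrac12\theta_\beta^2+J\theta_\beta t_\pi+\tfrac12J^2t_\pi^2,$$
so $K_{\mathcal T}-\frac12\theta_\beta^2$ depends on $J$ and $\theta_\beta$ as a series in $J\theta_\beta$ and $J^2$. For $m\ge1$, the term $\frac12J^2t_\pi^2$ cannot contribute to the coefficient of $J^m\theta_\beta^m$. That coefficient is therefore
$$\frac1{m!}\,\frac{\partial^mK_{\mathcal T'}}{\partial\theta_\pi^m}.$$
By induction it is not annihilated by $\partial'$. Taking $m\ge\max(r,1)$ completes the proof. □

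**DEFINITION 2.4.** A connected set $C$ is *quadratic* if all its vertices are Gaussian and $|d_C|\le2$ for every $d\in D$.

**THEOREM 2.5.** *Let $C\subset B$ be connected.*

(a) *If $C$ is not quadratic, then $t_{\beta_1},\dots,t_{\beta_n}$ is linked for all $n\ge1$ and all $\beta_1,\dots,\beta_n\in C$.*

(b) *If $C$ is quadratic, then $t_\beta,s_1,\dots,s_r,t_{\beta'}$ is linked whenever $r\ge0$, $\beta,\beta'\in C$, and each $s_i\in L_B$ has the form $t_\gamma t_{\gamma'}$ with $\gamma,\gamma'\in C$, possibly equal.*

PROOF. If some vertex of $C$ is not Gaussian, apply Lemma 2.3 to a spanning tree of $C$. A nonzero coefficient of $\partial^nK_{\mathcal T}/\partial\theta_{\beta_1}\cdots\partial\theta_{\beta_n}$ supplies the extension required in Lemma 2.2.

Now let all vertices of $C$ be Gaussian. We claim that a list of monomials in the $t_\gamma$, $\gamma\in C$, belonging to $L_B$, is linked if its members can be made the nodes of a tree in which the degree of each node equals the degree of its monomial. To see this, assign the factors of each monomial to the tree edges at its node. If an edge has the factors $t_\gamma$ and $t_{\gamma'}$ at its ends, choose a path $\gamma=\gamma_0,\dots,\gamma_k=\gamma'$ in $C$, with $k\ge 0$. Add the monomials $t_{\gamma_{i-1}}t_{\gamma_i}\in L_B$ to the list and pair equal factors successively along the path. Doing so for every edge gives a connected pairing. The extended list thus has positive joint cumulant under $\mu_B$, and Lemma 2.2 proves the claim.

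For (b), arrange the list as a path. For (a), some $d\in D$ has $|d_C|\ge3$. Decreasing its entries shows that $L_B$ contains a monomial $c$ of degree three in the $t_\gamma$, $\gamma\in C$. Nonempty sublists of linked lists are linked, so we may assume $n\ge3$. Take a tree with $n$ leaves and $n-2$ nodes of degree three, and place the $t_{\beta_i}$ at the leaves and copies of $c$ at the other nodes. □

## 3. The log densities under marginalization

We describe the marginal model by the span of its log densities, an idea that goes back to Dynkin (1951). Closures of spaces of real functions on $\mathscr X_A$ are taken in the topology of pointwise convergence. A *point functional* is a map $\nu(h)=\sum_{j=1}^kc_jh(x_j)$. A function lies in the closure of a subspace exactly when it is annihilated by every point functional that annihilates the subspace. Finite-dimensional subspaces are closed, and so is the sum of a closed and a finite-dimensional subspace.

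**DEFINITION 3.1.** The *hull* $H_A$ is the closed linear span of $\{F_f:f\in\Theta^\circ\}$.

Let $R$ be the linear span of the functions
$$x\mapsto\partial_{f^1_x}\cdots\partial_{f^n_x}\kappa_B(b),\qquad n\ge1,\quad f^1,\dots,f^n\in L,\quad b\in\Theta_B^\circ.\tag{3.1}$$
Taking $n=1$ and $f^1\in L_A$ shows that $L_A\subset R$.

**LEMMA 3.2.** (a) *$H_A$ is the closure of $R$.*

(b) *Let $f\in L$. If a point functional $\nu$ annihilates $H_A$ and involves only points where $F_f$ is finite, then $\nu(F_f)=0$. Consequently, if $\dim H_A<\infty$, then $F_f$ agrees with a member of $H_A$ on the set where it is finite.*

(c) *If a point functional $\nu$ does not annihilate $H_A$, then $\nu(F_f)\ne0$ for Lebesgue almost every $f\in\Theta^\circ$.*

PROOF. For $\nu(h)=\sum c_jh(x_j)$ put
$$U_\nu=\{f\in L:f_{x_j}\in\Theta_B^\circ\text{ for all }j\},\qquad\Phi_\nu(f)=\sum c_j\kappa_B(f_{x_j}).$$
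The set $U_\nu$ is open and convex. It contains $\Theta_B^\circ$, and by Lemma 1.4 it contains $\Theta^\circ$. The function $\Phi_\nu$ is analytic on $U_\nu$. Hence $\nu$ annihilates $H_A$ if and only if $\Phi_\nu\equiv0$ on $U_\nu$. This gives (c), because a nonzero analytic function on a connected open set vanishes only on a null set.

The derivatives of $\Phi_\nu$ at $b\in\Theta_B^\circ$ are the values of $\nu$ on the functions (3.1), and $\Phi_\nu(b)=\kappa_B(b)\nu(1)$, where $1\in R$. So $\Phi_\nu\equiv0$ if and only if $\nu$ annihilates $R$. This proves (a).

For (b), take $g\in\Theta^\circ$. Then $(1-\varepsilon)f+\varepsilon g\in U_\nu$ for $0<\varepsilon\le1$, and $\Phi_\nu$ vanishes there. Let $\varepsilon\to0$, using $e^{f_{x_j}}+e^{g_{x_j}}$ as dominating function. The last assertion follows because the restriction of a finite-dimensional $H_A$ to $\{F_f<\infty\}$ is closed. □

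To state what $R$ is, we attach some data to each connected component $C$ of $B$. Let
$$D[C]=\{d_A:d\in D,\ d_C\ne0\}.$$
These indices are supported in $\operatorname{bd}(C)$. If $C$ is not quadratic, let $q^C$ be their coordinatewise maximum. If $C$ is quadratic, let $q^C$ be the coordinatewise maximum of the $d_A$ with $d\in D$ and $|d_C|=2$, or zero if there are none. In the latter case $q^C$ records the statistics on which the conditional covariance matrix of $X_C$ may depend.

**DEFINITION 3.3.** For a connected component $C$ of $B$ and $a,a'\in D[C]$, possibly equal, put
$$T_\alpha=\operatorname{alg}\big(W_\alpha(q^C_\alpha)\big)\,W_\alpha(a_\alpha)\,W_\alpha(a'_\alpha),\qquad T(C,a,a')=\prod_{\alpha}T_\alpha .$$
The vectors $(\ell_\alpha(T_\alpha))_{\alpha\in V}$ obtained in this way are the *indices induced by* $B$. They may have infinite entries, and then they do not belong to $D$.

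A component that is not quadratic gives only the space $\operatorname{alg}W(q^C)$, and so induces a single index.

**THEOREM 3.4.** *Under* (H1) *and* (H2), *the hull $H_A$ is the closure of*
$$L_A+\sum_C\ \sum_{a,a'\in D[C]}T(C,a,a'),\tag{3.2}$$
*where $C$ runs through the connected components of $B$.*

PROOF. By Lemma 3.2(a) it is enough to show that $R$ equals (3.2). If $f^i=u_is_i\in L$, with $u_i\in L_A$ and $s_i\in L_B$, then (3.1) is
$$u_1\cdots u_n\cdot\partial_{s_1}\cdots\partial_{s_n}\kappa_B(b).$$
Thus $u_1\cdots u_n\in R$ whenever $s_1,\dots,s_n$ is linked. By multilinearity, these products span $R$ even if the $u_is_i$ are restricted to a set that spans $L$.

$\subset$: The support of an index in $D$ meets at most one component of $B$. So $L$ is spanned by the functions $u\cdot1$ with $u\in L_A$, together with the functions $us$ with $u\in W(d_A)$ and $s\in W(d_C)$ nonconstant, where $d\in D$ and $d_C\ne0$. When $C$ is quadratic we take $s$ to be a monomial, necessarily of degree one or two.

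A linked list containing a constant has length one, and contributes an element of $L_A$. The components of $B$ are independent under every $P_b$, so any other linked list comes from a single component $C$. If $C$ is not quadratic, then $u_1\cdots u_n\in\operatorname{alg}W(q^C)$, as required.

If $C$ is quadratic, the part of $b$ involving $y=x_C$ has the form $h'y+\frac12y'My$. Its contribution to $\kappa_B(b)$ is
$$\tfrac12h'(I-M)^{-1}h-\tfrac12\log\det(I-M).$$
This has degree two in $h$, so at most two of the $s_i$ have degree one. The $u_i$ accompanying them lie in spaces $W(a)$ with $a\in D[C]$, and all other $u_i$ lie in $W(q^C)$. Hence $u_1\cdots u_n$ lies in some $T(C,a,a')$.

$\supset$: If $a\in D[C]$, then $a+e_\beta\in D$ for some $\beta\in C$, so $ut_\beta\in L$ for every $u\in W(a)$. When $C$ is not quadratic, Theorem 2.5(a) shows that all finite products of such functions $u$ are in $R$. These products span $\operatorname{alg}W(q^C)$.

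Let $C$ be quadratic. If $q^C_\alpha>0$, there are $\gamma,\gamma'\in C$ such that $vt_\gamma t_{\gamma'}\in L$ for every $v\in W_\alpha(q^C_\alpha)$. Theorem 2.5(b) now gives $uv_1\cdots v_ru'\in R$ for $u\in W(a)$, $u'\in W(a')$ and any number of such functions $v_i$. These products span $T(C,a,a')$. □

Since $L_A$ is closed, Lemma 1.3 gives:

**COROLLARY 3.5.** *$H_A=L_A$ if and only if every index induced by $B$ belongs to $D$.*

**EXAMPLE 3.6** (Example 1.2 continued). The set $B=\{\gamma\}$ is quadratic, with $q^B=0$ and $D[B]=\{0,e_\alpha,e_\delta\}$. Its maximal induced indices are $2e_\alpha$ and $e_\alpha+e_\delta$. The set $\{\omega\}$ induces $e_\delta$. The index induced by $\{\alpha\}$ is infinite at $\gamma$, and the hull then contains every polynomial in $x_\gamma$.

## 4. The marginal distributions

Frydenberg (1990, Theorem 4.3) determined when the margins of a graphical CG model are again CG distributions. In our setting the natural question is whether the margins belong to any exponential family of finite dimension.

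**LEMMA 4.1.** *$\mathscr M(D)_A$ is contained in a finite-dimensional exponential family if and only if $\dim H_A<\infty$.*

PROOF. If $\dim H_A<\infty$, Lemma 3.2(b) shows that every marginal density is almost everywhere of the form $e^h$ with $h\in H_A$. Conversely, a family containing $\mathscr M(D)_A$ contains $\mu_A$. If it is a finite-dimensional exponential family, its log densities with respect to $\mu_A$ span a finite-dimensional space modulo null functions. The functions $F_f$, $f\in\Theta^\circ$, are continuous, so they too span a finite-dimensional space. □

The algebra generated by finitely many functions has finite dimension exactly when each of them takes finitely many values. Theorem 3.4 therefore yields:

**THEOREM 4.2.** *Under* (H1) *and* (H2), *$\mathscr M(D)_A$ is contained in a finite-dimensional exponential family if and only if, for every component $C$ of $B$ and every $\alpha\in\operatorname{bd}(C)$, each function in $W_\alpha(q^C_\alpha)$ takes finitely many values.*

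For a graphical CG model this says that each component has $C\subset\Gamma$ or $\operatorname{bd}(C)\subset\Delta$, which is Frydenberg's notion of a strong collection. So when the margins of such a model leave the CG family, no finite-dimensional exponential family contains them.

The special role of finite-valued and normal variables does not come from our choice of models. In the next theorem we drop the levels, the hierarchy and (H1). The proofs of Lemmas 1.4, 3.2 and 4.1 apply unchanged, since they use only (H2) and (S).

**THEOREM 4.3.** *Let $L$ be any finite-dimensional space of continuous functions on $\mathscr X$ that contains the constants and satisfies* (H2) *and* (S). *Let $Y$ be the set of $s\in L_B$ that are normally distributed under every $P_b$, $b\in\Theta_B^\circ$. Then $Y$ is a linear space, and the following are equivalent:*

(i) *The $A$-margins of the $P_f$, $f\in\Theta$, lie in a finite-dimensional exponential family.*

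(ii) *$\mathscr X_A$ has a finite partition such that $f_x-f_{x'}\in Y$ for all $f\in L$ whenever $x$ and $x'$ are in the same cell.*

PROOF. Let $\mathscr D$ be the ring of differential operators with constant coefficients on $L_B$, modulo the ideal of those that annihilate $\kappa_B$ on $\Theta_B^\circ$. It is commutative and Noetherian. If $s\in Y$, then $\partial_s^3=0$ in $\mathscr D$. If $\partial_s$ is nilpotent in $\mathscr D$, then $s\in Y$ by Marcinkiewicz's theorem. So $Y$ consists of the $s$ with $\partial_s$ nilpotent, and it is a linear space.

Assume (ii). Let $f\in\Theta^\circ$, fix $x'$ in a cell and put $b=f_{x'}$. For $x$ in that cell,
$$F_f(x)=\kappa_B(b)+E_b(f_x-b)+\tfrac12\operatorname{Var}_b(f_x-b).$$
On each cell, $F_f$ is thus a polynomial of degree at most two in the coordinates of $f_x$ in a basis of $L_B$. As functions of $x$, these coordinates lie in a finite-dimensional space that does not depend on $f$. Hence $\dim H_A<\infty$.

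Assume (i), so that $m=\dim H_A<\infty$. There are points $x_1,\dots,x_m$ and functions $\phi_1,\dots,\phi_m$ with $h(x)=\sum_j\phi_j(x)h(x_j)$ for all $h\in H_A$. Fix $f\in L$ and write $z_x=\partial_{f_x}\in\mathscr D$. By Lemma 3.2(a) the identity applies to $h(x)=\partial_{f_x}^n\kappa_B(b)$ for all $n\ge0$ and $b\in\Theta_B^\circ$. Therefore
$$z_x^n=\sum_j\phi_j(x)z_{x_j}^n\quad\text{in }\mathscr D,\qquad n\ge0.$$
It follows that $p(z_x)=\sum_j\phi_j(x)p(z_{x_j})$ for every polynomial $p$ with coefficients in $\mathscr D$. The choice $p(z)=\prod_j(z-z_{x_j})$ gives
$$\prod_{j=1}^m(z_x-z_{x_j})=0\qquad\text{for every }x\in\mathscr X_A.\tag{4.1}$$

The nilpotent elements of a Noetherian ring form the intersection of finitely many prime ideals, say $\mathfrak p_1,\dots,\mathfrak p_r$. By (4.1), for each $x$ and $i$ we can choose $j_i(x)$ with $z_x-z_{x_{j_i(x)}}\in\mathfrak p_i$. Classify the points $x$ by the vector $(j_1(x),\dots,j_r(x))$. There are at most $m^r$ classes. If $x$ and $x'$ are in the same class, $z_x-z_{x'}$ lies in every $\mathfrak p_i$, so $f_x-f_{x'}\in Y$. A common refinement of these partitions, for $f$ in a basis of $L$, gives (ii). □

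The passage to a product of differential operators in (4.1), followed by Marcinkiewicz's theorem, is modelled on proofs of characterizations of Darmois–Skitovich type [see Ghurye and Olkin (1962)].

## 5. Collapsibility of $\mathscr M(D)$

Following Frydenberg (1990), we compare collapsibility with several other properties. For $Z\subset V$, the *regression model* $\mathscr R(D\mid Z)$ consists of the conditional densities
$$e^f\Big/\int e^f\,d\mu_{V\setminus Z},$$
where $f\in L$ and the denominator is finite almost everywhere. Densities that agree almost everywhere are identified. The *chain model* with $A$ explanatory consists of the products of a density from $\mathscr M(D_A)$ and a member of $\mathscr R(D\mid A)$. The variable $X_A$ is a *cut* if the $A$-margin of any member of $\mathscr M(D)$, combined with the conditional distribution given $X_A$ of any other, is again a member.

Likelihoods are computed from the continuous densities. For a finite sample, $\hat P$ denotes the maximum likelihood estimate in $\mathscr M(D)$ and $\hat P_A$ its margin. The estimate in $\mathscr M(D_A)$ from the $A$-coordinates of the sample is $\hat P_{[A]}$. These estimates are unique when they exist, since $\kappa$ is strictly convex modulo constants.

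**THEOREM 5.1.** *Let $\mathscr M(D)$ be a hierarchical exponential family satisfying* (H1) *and* (H2), *and let $A\subset V$. The following are equivalent:*

(i) *$\mathscr M(D)_A=\mathscr M(D_A)$.*

(ii) *Every index induced by $V\setminus A$ belongs to $D$.*

(iii) *$\mathscr M(D)$ equals the chain model with $A$ explanatory.*

(iv) *$X_A$ is a cut in $\mathscr M(D)$.*

(v) *Whenever $\hat P$ exists, so does $\hat P_{[A]}$, and $\hat P_A=\hat P_{[A]}$.*

(vi) *Any two samples that have the same $A$-coordinates, and for which $\hat P$ exists, give the same $\hat P_A$.*

(vii) *The set of $f\in\Theta$ with $(P_f)_A\in\mathscr M(D_A)$ is not a Lebesgue null set in $L$.*

PROOF. By Corollary 3.5, (ii) says that $H_A=L_A$. We prove the two cycles (ii) ⇒ (iii) ⇒ (iv) ⇒ (i) ⇒ (vii) ⇒ (ii) and (ii) ⇒ (v) ⇒ (vi) ⇒ (ii).

Assume (ii). If $f\in L$ and $F_f$ is finite almost everywhere, Lemma 3.2(b) gives $u_f\in L_A$ with $F_f=u_f$ almost everywhere. A density in the chain model then has the form $e^ue^{f-u_f}$ with $u\in L_A$, so it belongs to $\mathscr M(D)$. Conversely, a density $e^f$ in $\mathscr M(D)$ factors as $e^{u_f}e^{f-u_f}$. This is (iii).

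The implication (iii) ⇒ (iv) is immediate. For (iv) ⇒ (i) we use Frydenberg's argument. Combining a marginal density $p_A$ with the conditional density $1$ of $\mu=P_0$ shows that $\log p_A$ agrees almost everywhere with a member of $L$. By continuity that member lies in $L_A$.

By (H2), (i) implies (vii). If (ii) fails, some point functional $\nu$ annihilates $L_A$ but not $H_A$. For $f\in\Theta^\circ$ with $(P_f)_A\in\mathscr M(D_A)$ we have $F_f\in L_A$ by continuity, so $\nu(F_f)=0$. Such $f$ form a null set by Lemma 3.2(c), and $\Theta\setminus\Theta^\circ$ is null by convexity. Thus (vii) implies (ii).

Assume (ii) again, and let $\hat P$ have density $e^f$. For every density $e^u$ in $\mathscr M(D_A)$, the function $e^{u+f-u_f}$ is a density in $\mathscr M(D)$, and its likelihood is at most that of $e^f$. So the likelihood of $e^u$ is at most that of $e^{u_f}$. This is (v), which clearly implies (vi).

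Finally assume (vi). For $g\in\Theta^\circ$ let $M(g)$ be the functional $h\mapsto E_gh$ on $L$. The derivative of $M$ in the direction $s$ is $\operatorname{Cov}_g(s,\cdot)$. Hence $M$ is a diffeomorphism from $\{g\in\Theta^\circ:\kappa(g)=0\}$ onto an open subset of the affine space of functionals taking the value $1$ at the constant $1$. If the empirical mean functional of a sample equals $M(g)$, then $\hat P=P_g$ by concavity of the log likelihood.

Fix $f\in\Theta^\circ$ with $\kappa(f)=0$, and put $P=P_f$. Let $s\in L$ be orthogonal to $L_A$ in $L^2(P)$. We claim that there is a bounded measurable $\varphi$ with
$$E_P(\varphi\mid X_A)=0,\qquad E_P(\varphi h)=E_P(sh)\quad\text{for all }h\in L.\tag{5.1}$$
Indeed, the bounded $\varphi$ satisfying the first equation define a linear space of functionals $h\mapsto E_P(\varphi h)$ on $L$. Suppose that all of them vanish at $h$. Taking $\varphi=\psi-E_P(\psi\mid X_A)$ with $\psi$ bounded shows that $h=E_P(h\mid X_A)$ almost surely, so $h\in L_A$. The space therefore contains every functional that vanishes on $L_A$, and the claim follows.

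For small $|\varepsilon|$, the measure $Q_\varepsilon=(1+\varepsilon\varphi)P$ is a probability measure with the same $A$-margin as $P$. By (5.1) its mean functional is $M(f)+\varepsilon\operatorname{Cov}_P(s,\cdot)$. This equals $M(g_\varepsilon)$ for a smooth curve $g_\varepsilon\in\Theta^\circ$ with $\kappa(g_\varepsilon)=0$, $g_0=f$ and derivative $s$ at $\varepsilon=0$.

Couple an i.i.d. sequence from $P$ with one from $Q_\varepsilon$ so that their $A$-coordinates coincide. By the strong law of large numbers, almost surely both estimates eventually exist, and their parameters tend to $f$ and $g_\varepsilon$. By Scheffé's lemma the estimates converge in total variation. Now (vi) shows that $P_{g_\varepsilon}$ and $P$ have the same $A$-margin, that is, $F_{g_\varepsilon}=F_f$.

Thus, for every $x$, the derivative of $g\mapsto F_g(x)$ at $f$ vanishes in each direction $s$ orthogonal to $L_A$. In a direction $u\in L_A$ it equals $u(x)$. Adding a constant to $f$ does not change these derivatives. So if $\nu$ annihilates $L_A$, the function $\Phi_\nu$ in the proof of Lemma 3.2 has derivative zero on $\Theta^\circ$, and by analyticity it is constant on $U_\nu$. Its value at $b\in\Theta_B^\circ$ is $\kappa_B(b)\nu(1)=0$. Hence $\nu$ annihilates $H_A$, and $H_A=L_A$. □

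The relations among (i), (iii), (iv) and (v) are those familiar from Frydenberg's theorem and the theory of cuts. The last part of the proof in effect reduces (vi) to the linear regression property of cuts discussed by Bar-Lev and Pommeret (2003). The main addition is criterion (ii). To check it one needs only the hierarchy and, for each single vertex, the finite table of levels of the products in Definition 3.3. For the models of Example 1.1 it can be read from the graph.

**COROLLARY 5.2.** *Let $V=\Delta\cup\Gamma\cup\Lambda$, let $D$ be $D^g(G)$ or $D^p(G)$, and assume* (H2). *Then $\mathscr M(D)$ is collapsible onto $A$ if and only if every connected component $C$ of $V\setminus A$ satisfies:*

(a) *$\operatorname{bd}(C)$ is complete and contains no vertex of $\Lambda$.*

(b) *If $C\not\subset\Gamma$, then $\operatorname{bd}(C)\subset\Delta$, and in the pairwise case also $|\operatorname{bd}(C)|\le2$.*

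PROOF. Here $C$ is quadratic exactly when $C\subset\Gamma$. Write $q=q^C$. The index induced by $(C,a,a')$ has the entry $\max(q_\alpha,a_\alpha,a'_\alpha)$ at $\alpha\in\Delta$. At $\alpha\in\Gamma\cup\Lambda$ the entry is $a_\alpha+a'_\alpha$ if $q_\alpha=0$ and this sum is at most $m_\alpha$, and it is infinite otherwise. Since $e_\alpha\in D[C]$ for all $\alpha\in\operatorname{bd}(C)$, condition (a) is necessary. Assume that it holds.

If $C\not\subset\Gamma$, then $q$ is positive throughout $\operatorname{bd}(C)$. The induced index is finite only if $\operatorname{bd}(C)\subset\Delta$, and it is then the indicator of $\operatorname{bd}(C)$. This lies in $D^g(G)$, and it lies in $D^p(G)$ exactly when $|\operatorname{bd}(C)|\le2$.

Let $C\subset\Gamma$. In the graphical case $q_\Gamma=0$ and $|a_\Gamma|\le1$ for all $a\in D[C]$. In the pairwise case $q=0$ and $|a|\le1$. In both cases all indices induced by $C$ lie in $D$. □

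For $D^g(G)$ with $\Lambda=\varnothing$, where (H2) always holds, this is Frydenberg's condition that $V\setminus A$ be a strong and simplicial collection. Conditions (i)–(v) then become five of the six conditions in his Theorem 5.4. The remaining one restates the graph condition in terms of conditional independence. For $V=\Delta$ and arbitrary $D$, condition (ii) says that each $\operatorname{bd}(C)$ lies in a generator, as in Asmussen and Edwards (1983).

Corollary 5.2 might suggest that boundaries must always be categorical or Gaussian. This is not so.

**EXAMPLE 5.3** (Example 1.2 continued). By Example 3.6, the model is collapsible onto $\{\alpha,\delta,\omega\}$ and onto $\{\alpha,\delta\}$, although the boundary of $\gamma$ contains an unbounded count. If the edge between $\alpha$ and $\delta$ is deleted, both collapses fail, but by Theorem 4.2 the margins still lie in finite-dimensional exponential families. The margins on $\{\gamma,\delta,\omega\}$ lie in no such family.

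Since Theorem 3.4 describes the hull whether or not the model is collapsible, it also settles the corresponding question for regressions with all covariates retained. Questions of this kind were studied for CG and discrete variables in the papers on regression models cited in the introduction.

**PROPOSITION 5.4.** *Assume* (H1) *and* (H2), *and let $Z\subset A$. Integration over $x_B$ maps $\mathscr R(D\mid Z)$ onto $\mathscr R(D_A\mid Z)$ if and only if every index induced by $B$ belongs to $D$ or is supported in $Z$.*

PROOF. The image always contains $\mathscr R(D_A\mid Z)$. Let $N$ be the sum of $L_A$ and the space of all functions of $x_Z$. Then $N$ is closed, and so is its restriction to any subset of $\mathscr X_A$.

If the image equals $\mathscr R(D_A\mid Z)$, continuity gives $F_f\in N$ for all $f\in\Theta^\circ$, so $H_A\subset N$. Conversely, let $H_A\subset N$ and let $f$ define a member of $\mathscr R(D\mid Z)$. Then $F_f$ is finite almost everywhere, and by Lemma 3.2(b) it agrees almost everywhere with a member of $N$. Hence the integrated density belongs to $\mathscr R(D_A\mid Z)$.

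By Theorem 3.4 and Lemma 1.3, it remains to show the following: if $\prod T_\alpha\subset N$ and $T_\beta\ne\mathbb R$ for some $\beta\in A\setminus Z$, then $\prod T_\alpha\subset L_A$. Take $g\in T_\beta$, $h\in\prod_{\alpha\ne\beta}T_\alpha$ and $c\in\mathscr X_\beta$. The space $L_A$ is stable under fixing a coordinate. Subtracting from $gh$ its value at $x_\beta=c$ removes the function of $x_Z$, so
$$(g-g(c))h\in L_A.$$
Choosing $g$ nonconstant, and fixing $x_\beta$ at a point where $g\ne g(c)$, gives $h\in L_A$. It follows that $gh\in L_A$ for every $g\in T_\beta$. □

We close with the limits of these results. Assumption (H2) excludes, for instance, a pairwise interaction $x_\lambda x_\gamma$ between a Poisson and a Gaussian variable, whose coefficient is forced to vanish by integrability. Criterion (ii) also relies on (H1) and on the interaction parameters being free, so it does not cover models with tied parameters. For any space $L$ as in Theorem 4.3, however, the proof of Theorem 5.1 shows that the other six conditions, with the submodel generated by $L_A$, remain equivalent to one another and to $H_A=L_A$.
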